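\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\G{\mathcal G}
\def\Q{\mathcal Q}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}
\def\ot{\mathbin{\tilde\otimes}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{A dimension-free test for separability of covariance operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separability is a common assumption on the covariance of random surfaces and matrices. Bagchi and Dette derived the null limit of a minimum distance statistic for a fixed distribution with $\E\|X\|^4<\infty$. We propose an unbiased version without tuning parameter and obtain stronger results. For centered data whose covariance factors have rank at least two, it has a null limit if and only if the inner product of two independent observations has a finite fourth moment. If this inner product has six moments, a single Gaussian approximation with error $O(N^{-1/2})$ for smooth test functions covers the null hypothesis and all alternatives, uniformly in the dimensions. For a wild bootstrap test we obtain dimension-free finite sample bounds on the level and on the whole power function, without a Gaussian, elliptical or independent component model. The main tool is an inequality showing that the null variance is comparable to the fourth moment of the inner product, for every distribution.
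\end{abstract}

\section{Introduction}

Images, spectrograms and space-time records are naturally modelled as random surfaces $X(s,t)$ or as random $p\times q$ matrices. The number $N$ of replications is often too small to estimate the full covariance, and one assumes separability, that is
\[
\operatorname{Cov}\big(X(s,t),X(s',t')\big)=c_1(s,s')\,c_2(t,t').
\]
A test of this assumption is therefore most needed when the dimension is large compared with $N$.

For functional data, tests were developed by Aston, Pigoli and Tavakoli \cite{APT} and by Constantinou, Kokoszka and Reimherr \cite{CKR}. Bagchi and Dette \cite{BD} avoided projections and distributional models by estimating a minimum distance from separability. Their statistic $\widehat D_N$ is a function of the sample covariance and of a tuning operator $\Delta$. Their main theorem states that, for a fixed separable distribution with $\E\|X\|^4<\infty$, $N\widehat D_N$ converges to a quadratic form in a Gaussian element. They also proved asymptotic normality under fixed alternatives. Dette, Dierickx and Kutta \cite{DDK1,DDK2} treated optimal separable approximations, dependent data and the supremum norm. In all these results the distribution is fixed as $N\to\infty$.

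For matrices, Guggenberger, Kleibergen and Mavroeidis \cite{GKM} justified a nonparametric Wald test when $(pq)^{16}=o(N^3)$, and Virta and Matsuda \cite{VM} considered elliptical models. High dimensions were addressed recently by Sung and Hoff \cite{SH} and by Masak, Mayrhofer and Radoji\v ci\'c \cite{MMR}. These authors whiten the data with the separable maximum likelihood estimator, assuming $N>p/q+q/p$. Their Monte Carlo tests are exact if the law of the standardized observations is known. Their asymptotic theory concerns $p\asymp q\asymp\sqrt N$.

In this paper we keep the nonparametric setting of \cite{BD} and strengthen its limit theory in three ways. First, we replace the moment assumption by a weaker one which is necessary and sufficient. Second, we replace weak convergence by a finite sample bound which does not involve the dimensions and holds under the null hypothesis, local alternatives and fixed alternatives. Third, we prove that a bootstrap test is uniformly valid with no relation between $N$, $p$ and $q$. To our knowledge this was not known for any nonparametric test of separability. The statistic has to be changed for this purpose, because the limit theorem for $\widehat D_N$ fails to be uniform even for Gaussian white noise (Remark \ref{rem:fail}).

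Section \ref{s2} introduces a polynomial measure of separability and proves the variance inequality on which the results rest. Section \ref{s3} contains the limit theory and Section \ref{s4} the bootstrap test. Auxiliary results are proved in the Appendix. Throughout, $c$ denotes a universal constant whose value may change.

\section{Tensor products and a polynomial measure of separability}\label{s2}

Let $H_1,H_2$ be real separable Hilbert spaces and $H=H_1\otimes H_2$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Hilbert--Schmidt and operator norms, and $\|\cdot\|_{L^p}$ for norms of random variables. The space $S_2(H)$ of Hilbert--Schmidt operators is identified with $H\otimes H$. After reordering the factors it is also identified with $S_2(H_1)\otimes S_2(H_2)$, whose elementary tensors are the separable operators $A\ot B$.

Regarding $x_m\in H$ as an operator from $H_2$ to $H_1$, we put $[x_1,x_2,x_3,x_4]=\tr(x_1x_2^*x_3x_4^*)$. For surfaces this is the integral of $x_1(s,t)x_2(s',t)x_3(s',t')x_4(s,t')$. This $4$-linear form is defined on any tensor product of two Hilbert spaces. Viewing $x^{\otimes p}$ as an element of $H_1^{\otimes p}\otimes H_2^{\otimes p}$, we have
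\begin{equation}\label{br}
|[x_1,\dots,x_4]|\le\prod_m\|x_m\|,\qquad [x_1^{\otimes p},\dots,x_4^{\otimes p}]=[x_1,\dots,x_4]^p .
\end{equation}

\subsection{The measure}

Let $X,X_1,X_2,\dots$ be i.i.d.\ in $H$ with $\E\|X\|^2<\infty$, unknown mean and covariance operator $C\ne0$. The null hypothesis $H_0$ is that $C=C_1\ot C_2$. Our statistics will be translation invariant and homogeneous, so the test is not affected by location or scale. For the analysis we therefore normalize
\[
\E X=0,\qquad \|C\|_2=1 .
\]
Consider the singular value decomposition $C=\sum_js_j\,a_j\ot b_j$, with $s_1\ge s_2\ge\dots\ge0$ and orthonormal systems $(a_j)$, $(b_j)$ [see \cite{VLP,DDK1,MSP}]. The squared distance of $C$ from the separable operators is $D=1-s_1^2$. We work with
\[
\Psi=\Psi(C),\qquad \Psi(A)=\tfrac12\big(\|A\|_2^4-[A,A,A,A]\big),
\]
and write $\nabla\Psi$ for the gradient at $C$. In quantum information $2\Psi$ is known as linear operator entanglement \cite{Za}.

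\begin{prop}\label{p:psi}
We have $\max(\frac12,1-D)\,D\le\Psi\le D$ and $\|\nabla\Psi\|_2^2\le8D$. The operators $a=a_1$ and $b=b_1$ can be chosen positive semidefinite.
\end{prop}

We fix such a choice. Let $P_a,P_b$ be the orthogonal projections onto the spans of $a$ and $b$ in $S_2(H_1)$ and $S_2(H_2)$, and define
\begin{equation}\label{defs}
\Pi=(I-P_a)\otimes(I-P_b),\qquad \eta=(1-\|a\|_\infty^2)(1-\|b\|_\infty^2),\qquad \kappa_p=\E\ip{X_1,X_2}^p .
\end{equation}
Note that $\|\Pi C\|_2^2=D$. Under $H_0$ we have $C=a\ot b$, and $\eta>0$ means that both factors have rank at least two. For $p\times q$ white noise, $\eta=(1-1/p)(1-1/q)$.

Since $\kappa_2=1$, the $\kappa_p$ are standardized moments of one real random variable, and $1\le\kappa_4\le\kappa_6^{2/3}$. For example, if
\begin{equation}\label{equiv}
\|\ip{X,u}\|_{L^6}\le K\|\ip{X,u}\|_{L^2}\quad\text{for all }u\in H,
\end{equation}
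then Minkowski's integral inequality, applied one variable at a time, gives
\begin{equation}\label{hyper}
\|w(X_1,\dots,X_m)\|_{L^6}\le K^m\|w(X_1,\dots,X_m)\|_{L^2}
\end{equation}
for bounded $m$-linear forms $w$. In that case $\kappa_6\le K^{12}$ in every dimension.

\subsection{Two moment inequalities}

Put $Y_i=X_i\otimes X_i$ and $Z_i=Y_i-C$. The first inequality shows that $\kappa_p$ controls all moments which we need.

\begin{prop}\label{p:mom}
For even $p$ and $A\in S_2(H)$,
\[
\E\big([X_1,X_2,X_3,X_4]^p\big)\le\kappa_p^2,\qquad \E|\ip{A,Y_1}|^{p/2}\le\kappa_p^{1/2}\|A\|_2^{p/2}.
\]
\end{prop}

Under $H_0$ the fluctuations of our statistic are governed by the kernel $\ip{\Pi Y_1,\Pi Y_2}$. Lower bounds for such variances are usually assumed, or computed within a model. The main result of this section shows that here a lower bound always holds.

\begin{thm}\label{t:var}
Let $a,b$ be any self-adjoint operators with $\|a\|_2=\|b\|_2=1$, define $\Pi$ and $\eta$ by \eqref{defs}, and assume $\eta>0$. For i.i.d.\ elements $X_1,X_2$ of $H$ with an arbitrary distribution,
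\[
\Big(\frac{\eta}{81}\Big)^2\,\E\ip{X_1,X_2}^4\le\E\ip{\Pi Y_1,\Pi Y_2}^2\le\E\ip{X_1,X_2}^4 ,
\]
where the expectations may be infinite.
\end{thm}

\begin{proof}
Replacing $X_i$ by $X_i1\{\|X_i\|\le R\}$ and using monotone convergence, we may assume that $X$ is bounded. Let $M=\E X^{\otimes4}$. This is a symmetric tensor, and also the positive operator $\E[Y_1\otimes Y_1]$ on $S_2(H)$. The two expectations in the theorem are $\|M\|_2^2$ and $\|\Pi M\Pi\|_2^2$, which gives the upper bound.

For the lower bound, regard $a$ as a symmetric tensor in $H_1\otimes H_1$ and put $\eta_1=1-\|a\|_\infty^2$. For $m=1,2,3$ let $J_m:H_1\to H_1^{\otimes3}$ be the isometry which places $x$ in position $m$ and $a$ in the other two positions. For $m\ne n$ we have $\ip{J_mx,J_ny}=\ip{ax,ay}$, and so
\[
\Big\|\sum_mJ_mx_m\Big\|^2=\sum_m\big(\|x_m\|^2-\|ax_m\|^2\big)+\Big\|a\sum_mx_m\Big\|^2\ge\eta_1\sum_m\|x_m\|^2 .
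\]
Hence the sum $V$ of the three ranges is direct and closed. Each $z\in H_1^{\otimes3}$ has a unique representation $z=z_0+\sum_mJ_mx_m$ with $z_0\perp V$, and we define $L_iz=J_ix_i+z_0/3$. Then
\[
L_1+L_2+L_3=I,\qquad \|L_i\|_\infty\le\eta_1^{-1/2},\qquad L_iJ_m=0\quad(m\ne i).
\]
Define $J_m'$ and $L_j'$ in the same way from $b$. On $H^{\otimes3}=H_1^{\otimes3}\otimes H_2^{\otimes3}$, the projection
\[
\Pi_m=(I-J_mJ_m^*)\otimes(I-J_m'J_m'^*)
\]
acts as $\Pi$ on the two positions other than $m$. For each of the nine pairs $(i,j)$ choose an index $m(i,j)\notin\{i,j\}$. Then
\[
I=\sum_{i,j=1}^3L_i\otimes L_j'=\sum_{i,j=1}^3(L_i\otimes L_j')\,\Pi_{m(i,j)} .
\]
Apply this identity to the first three positions of $M$. As $M$ is symmetric, each tensor $(\Pi_m\otimes I)M$ has norm $\|\Pi M\|_2$. Therefore $\|M\|_2\le9\eta^{-1/2}\|\Pi M\|_2$. As $M$ is positive,
\[
\|\Pi M\|_2^2=\tr(M^{1/2}\Pi M^{1/2}M)\le\|M^{1/2}\Pi M^{1/2}\|_2\|M\|_2=\|\Pi M\Pi\|_2\|M\|_2 .
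\]
The last two inequalities give $\|M\|_2\le81\eta^{-1}\|\Pi M\Pi\|_2$.
\end{proof}

\begin{rem}
The power of $\eta$ is optimal. If $e,f$ are leading unit eigenvectors of $a,b$ and $X=\pm e\otimes f$, the ratio of the two expectations is $\eta^2$. The proof uses that one factor of a tensor cannot be in the state $a$ with two different partners. This principle is familiar in physics as monogamy of entanglement \cite{CKW}.
\end{rem}

Suppose that $\kappa_4<\infty$. By Proposition \ref{p:mom}, the forms $A\mapsto\E\ip{A,Y_1}^2$ and $A\mapsto\E\ip{A,Z_1}^2$ define bounded operators $M$ and $\Gamma=M-C\otimes C$, with $0\le\Gamma\le M$. Independent random elements $U,V$ with bounded second moment operators $M_U,M_V$ satisfy
\begin{equation}\label{UV}
\E\ip{U,V}^2=\E\|M_U^{1/2}V\|^2=\|M_V^{1/2}M_U^{1/2}\|_2^2 .
\end{equation}
Thus $\|\Gamma\|_2^2\le\|M\|_2^2=\kappa_4$. For $\sigma=\|\Pi\Gamma\Pi\|_2$, Theorem \ref{t:var} yields
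\begin{equation}\label{sigma}
\eta\sqrt{\kappa_4}/81-D\le\sigma\le\sqrt{\kappa_4}.
\end{equation}

\section{Estimation and distributional properties}\label{s3}

For $N\ge8$ we estimate $\Psi$ by
\begin{equation}\label{est}
\widehat\Psi_N=\frac{(N-8)!}{32\,N!}\sum\Big(\ip{d_1,d_2}^2\ip{d_3,d_4}^2-[d_1,d_2,d_3,d_4]^2\Big),\qquad d_m=X_{i_{2m-1}}-X_{i_{2m}},
\end{equation}
where the sum runs over all distinct $i_1,\dots,i_8\le N$. The test statistic is $T_N=N\widehat\Psi_N$. Unbiased estimation of polynomials in a covariance by sums over distinct indices is a known device [see \cite{CZZ,KV,LS}].

Let $h$ be the symmetrized kernel of the $U$-statistic \eqref{est}, and define
\begin{align*}
\ell(X_1)&=\ip{\nabla\Psi,Z_1},& g^*(X_1,X_2)&=28\,\E[h\mid X_1,X_2],\\
k(X_1,X_2)&=\ip{\Pi Z_1,\Pi Z_2},& g(X_1,X_2)&=g^*(X_1,X_2)-28\Psi-\tfrac72\big(\ell(X_1)+\ell(X_2)\big).
\end{align*}
A symmetric kernel is called degenerate if its expectation in one argument vanishes.

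\begin{prop}\label{p:hoeff}
The estimator is unbiased and $g$ is degenerate. Under $H_0$ we have $\ell=0$ and $g=g^*=k$. If $\kappa_4<\infty$, then
\begin{equation}\label{dec}
T_N=N\Psi+\sum_i\ell(X_i)+\frac1N\sum_{i\ne j}g(X_i,X_j)+R_N,\qquad\|R_N\|_{L^2}\le cN^{-1/2}\|h\|_{L^2},
\end{equation}
and $\|g-k\|_{L^2}+\|g^*-k\|_{L^2}\le c\sqrt{\kappa_4D}$. For $p=4,6$,
\[
\|h\|_{L^{p/2}}\le16\kappa_p^{4/p},\qquad\|g\|_{L^{p/2}}+\|g^*\|_{L^{p/2}}\le c\|h\|_{L^{p/2}},\qquad\|\ell\|_{L^{p/2}}\le c\kappa_p^{1/p}\sqrt D .
\]
\end{prop}

If $\kappa_4<\infty$, let $\{\G(A):A\in S_2(H)\}$ be a centered Gaussian process with covariance $\ip{\Gamma A,A'}$. Let $\lambda_j$ be the positive eigenvalues of $\Pi\Gamma\Pi$, with orthonormal eigenvectors $\phi_j$, and put
\[
\Q=\sum_j\big(\G(\phi_j)^2-\lambda_j\big),\qquad\widetilde T_N=N\Psi+\sqrt N\,\G(\nabla\Psi)+\Q .
\]
The series converges in $L^2$, even if $\sum_j\lambda_j=\infty$. It is uncorrelated with $\G(\nabla\Psi)$, so $\Var\widetilde T_N\ge\Var\Q=2\sigma^2$. Under $H_0$ we have $\widetilde T_N=\Q$.

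We realize $\G(A)$ as $I_1(\ip{A,Z_1})$, where $I_1,I_2$ are the Wiener--It\^o integrals of Appendix \ref{a:inv}. The functions $\lambda_j^{-1/2}\ip{\phi_j,Z_1}$ are orthonormal and $k=\sum_j\ip{\phi_j,Z_1}\ip{\phi_j,Z_2}$. Hence
\begin{equation}\label{chaos}
\G(\nabla\Psi)=I_1(\ell),\qquad\Q=I_2(k),\qquad\sigma=\|k\|_{L^2}.
\end{equation}

\subsection{Weak convergence under a minimal moment condition}

\begin{thm}\label{t:weak}
Let the distribution of $X$ be fixed.
\begin{itemize}
\item[(a)] Assume $H_0$ and $\eta>0$. If $\kappa_4<\infty$, then $T_N\to\Q$ in distribution and $\Q$ is not constant. If $\kappa_4=\infty$, the sequence $(T_N)$ is not tight.
\item[(b)] If $\kappa_4<\infty$, then $\sqrt N(\widehat\Psi_N-\Psi)\to\mathcal N(0,\ip{\Gamma\nabla\Psi,\nabla\Psi})$ in distribution.
\end{itemize}
\end{thm}

\begin{proof}
Part (b) follows from \eqref{dec} and the central limit theorem. The first claim of (a) follows from \eqref{dec}, \eqref{chaos}, Lemma \ref{l:inv}(c) and \eqref{sigma}.

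For the converse we use randomization, in the spirit of Gin\'e and Zinn \cite{GZ}, who treated the normalization of completely degenerate $U$-statistics. Suppose that $(T_N)$ is tight. Take two independent samples $(X_i^+)$, $(X_i^-)$ and independent uniform signs $\eps_i$. Let $U_N$ be the statistic $T_N$ computed from $X_1^{\eps_1},\dots,X_N^{\eps_N}$. It has the same law as $T_N$.

Given the two samples, $U_N$ is a polynomial of degree at most eight in the signs. Bonami's inequality \cite[Chapter 9]{OD} gives $\E_\eps U_N^4\le9^8(\E_\eps U_N^2)^2$. By the Paley--Zygmund inequality, $\P_\eps(U_N^2\ge\frac12\E_\eps U_N^2)\ge9^{-8}/4$. Hence $(\E_\eps U_N^2)$ is tight. Put $v_{ij}=(N-1)\E_\eps[\eps_i\eps_jU_N]$. Bessel's inequality shows that
\begin{equation}\label{tight}
\binom N2^{-1}\sum_{i<j}v_{ij}^2\le2\,\E_\eps U_N^2 .
\end{equation}
Only index sets containing both $i$ and $j$ contribute to $v_{ij}$. Thus $v_{ij}=56\,\E_\eps[\eps_i\eps_j\bar h_{ij}]$, where $\bar h_{ij}$ is the average of $h$ over these sets.

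As $N\to\infty$, $\bar h_{12}$ converges in $L^1$ to its conditional expectation given the first two observations. For a bounded kernel this follows from a variance bound, and the integrable case follows by truncation. By Proposition \ref{p:hoeff} the limit is $k(X_1^{\eps_1},X_2^{\eps_2})/28$. Therefore $\E|v_{ij}-\tilde k_{ij}|$, which does not depend on $(i,j)$, tends to zero, where
\[
2\tilde k_{ij}=k(X_i^+,X_j^+)-k(X_i^+,X_j^-)-k(X_i^-,X_j^+)+k(X_i^-,X_j^-).
\]
For each $R>0$, the law of large numbers for bounded $U$-statistics now gives
\[
\binom N2^{-1}\sum_{i<j}\min(v_{ij}^2,R)\to\E\min(\tilde k_{12}^2,R)\quad\text{in probability}.
\]
By \eqref{tight} and tightness these limits are bounded in $R$, so $\E\tilde k_{12}^2<\infty$. Since $k$ is degenerate, $\E[2\tilde k_{12}\mid X_1^+,X_2^+]=k(X_1^+,X_2^+)$, and hence $\E k^2<\infty$. Under $H_0$ we have $\Pi Z_i=\Pi Y_i$, so Theorem \ref{t:var} gives $\kappa_4<\infty$.
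\end{proof}

\begin{rem}
The assumption $\E\|X\|^4<\infty$ of \cite{BD} implies $\kappa_4<\infty$. In contrast, even $\kappa_6<\infty$ implies no moment of $\|X\|$ beyond the second. To see this, take orthogonal subspaces of dimensions $j^4$, $j\ge1$, and a random positive integer $J$ with $\E J^2<\infty$. Given $J=j$, let $x$ be uniform on the sphere of radius $j$ in the $j$th subspace. Two independent copies satisfy $\E\ip{x,x'}^6\le15\sum_j\P(J=j)^2\le15$. If $y$ is an independent standard normal vector in $\R^2$, then $X=x\otimes y$ has a separable covariance, $\kappa_6<\infty$ and $\|X\|=J\|y\|$.
\end{rem}

\begin{rem}
If $\E\|X\|^4<\infty$, then $\G$ is a random element of $S_2(H)$ and $\Q=\|\Pi\G\|_2^2-\E\|\Pi\G\|_2^2$. View $\G$ as a map from $S_2(H_2)$ to $S_2(H_1)$. The limit in \cite[Theorem 3.1]{BD}, which requires $\ip{b,\Delta}\ne0$, can then be written as
\[
\|\Pi\G\|_2^2+\big\|(I-P_a)\,\G\,\big(b-\Delta/\ip{b,\Delta}\big)\big\|_2^2 .
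\]
Up to centering, $T_N$ thus has the limit which $N\widehat D_N$ attains for the unknown choice $\Delta=C_2$.
\end{rem}

\subsection{A dimension-free approximation}

The next theorem holds for all Hilbert spaces and all $N\ge8$. For a function $f$ we write $\|f\|$ for the supremum norm, and we put
\[
\omega_N=\frac{\kappa_6^4}{\eta^6N}.
\]

\begin{thm}\label{t:BE}
Let $\kappa_6<\infty$ and $v_N=\sqrt{1+ND}$. Whether or not $C$ is separable, every $f\in C^3(\R)$ with $\|f'\|,\|f'''\|\le1$ satisfies
\begin{equation}\label{BE}
\Big|\E f\Big(\frac{T_N-N\Psi}{v_N}\Big)-\E f\Big(\frac{\sqrt N\,\G(\nabla\Psi)+\Q}{v_N}\Big)\Big|\le\frac{c\,\kappa_6^2}{\sqrt N}.
\end{equation}
Under $H_0$ with $\eta>0$ we also have $\sup_x|\P(T_N\le x)-\P(\Q\le x)|\le c\,\omega_N^{1/14}$.
\end{thm}

\begin{proof}
Define
\begin{equation}\label{B}
B=\|h\|_{L^3}+\kappa_6^{1/3}\sqrt{ND}\le17\kappa_6^{2/3}v_N .
\end{equation}
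By Proposition \ref{p:hoeff}, the $L^3$ norms of $\sqrt N\ell$, $g$ and $g^*$ are at most $cB$. The $L^2$ norms of $R_N$, $g-k$ and $g^*-k$ are at most $cBN^{-1/2}$. In particular $\sigma\le cB$. Apply Lemma \ref{l:inv}(a) to $\sqrt N\ell$ and $g$, and replace $I_2(g)$ by $I_2(k)$. By \eqref{dec} and \eqref{chaos}, for all $f\in C^3(\R)$ with bounded $f'$ and $f'''$,
\begin{equation}\label{smooth}
|\E f(T_N)-\E f(\widetilde T_N)|\le cN^{-1/2}\big(B\|f'\|+B^3\|f'''\|\big).
\end{equation}
Shifting and rescaling $f$ proves \eqref{BE}.

For the second claim we use the inequality of Carbery and Wright \cite[Theorem 8]{CW}. For a nonconstant polynomial $V$ of degree at most two in Gaussian variables, it gives $\P(|V-x|\le t^2\sqrt{\Var V})\le ct$ for all $x\in\R$ and $t>0$. The bound extends to $L^2$ limits. Hence, whenever $\sigma>0$,
\begin{equation}\label{anti}
\P(|\Q-x|\le\sigma t^2)\le ct,\qquad\P(|\widetilde T_N-x|\le\sigma t^2)\le ct .
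\end{equation}
Fix a smooth nonincreasing function $\varphi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $t\in(0,1]$ put $f_{x,t}(y)=\varphi((y-x)/(\sigma t^2))$. Then, for $m\le3$,
\begin{equation}\label{fxt}
1\{y\le x\}\le f_{x,t}(y)\le1\{y\le x+\sigma t^2\},\qquad\|f_{x,t}^{(m)}\|\le c(\sigma t^2)^{-m}.
\end{equation}
By \eqref{smooth}--\eqref{fxt} and $\sigma\le cB$, the Kolmogorov distance between $T_N$ and $\widetilde T_N$ is at most $ct+cN^{-1/2}(B/\sigma)^3t^{-6}$. Under $H_0$, \eqref{sigma} and \eqref{B} give
\begin{equation}\label{Bnull}
B^6/(\sigma^6N)\le c\,\omega_N .
\end{equation}
The choice $t=\omega_N^{1/14}$ finishes the proof, the case $\omega_N>1$ being trivial.
\end{proof}

\begin{rem}\label{rem:fail}
No such uniform statement holds for the statistic of \cite{BD}. Let $X$ be a $p\times p$ matrix of independent standard normal variables, without the normalization of $C$, and take $\Delta=I$. Fix $N\ge2$ and let $p\to\infty$. By its definition, $\widehat D_N$ differs from $\|\widehat C_N\|_2^2$ by at most $s_1(\widehat C_N)^2$, where $\widehat C_N$ is the sample covariance. We may write $N\widehat C_N=\sum_{i<N}W_i\otimes W_i$ with independent copies $W_i$ of $X$. Then $s_1(\widehat C_N)\le\max_i\|W_i\|_\infty^2=O_\P(p)$, and $\ip{W_i,W_j}=O_\P(p)$ for $i\ne j$. So
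\[
N^2\widehat D_N=\sum_{i<N}\|W_i\|^4+O_\P(p^2),
\]
which has nondegenerate normal fluctuations of order $p^3$. The limit law in \cite{BD} is $2\chi^2_m$ with $m\le p^4$, whose fluctuations are $O(p^2)$. Thus, for every $N$, the Kolmogorov distance has lower limit at least $1/2$ as $p\to\infty$, even after any deterministic recentering.
\end{rem}

\section{A bootstrap test and its finite sample properties}\label{s4}

We calibrate $T_N$ by a version of the wild bootstrap of Dehling and Mikosch \cite{DM}. Let $\eps_1,\dots,\eps_N$ be independent uniform signs, independent of the data, and put
\[
T_N^*=N\binom N8^{-1}\sum_{I\subset\{1,\dots,N\},\,|I|=8}\Big(\sum_{i,j\in I,\ i<j}\eps_i\eps_j\Big)\,h\big((X_i)_{i\in I}\big).
\]
Write $\P^*,\E^*$ for probability and expectation given the data. We reject $H_0$ if
\begin{equation}\label{test}
T_N>q^*_{1-\alpha}:=\inf\{x:\P^*(T_N^*\le x)\ge1-\alpha\}.
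\end{equation}
The test uses no estimate of $C_1$, $C_2$, $\Gamma$, $\eta$ or $\kappa_p$. Let $\beta_N(\alpha)$ be its rejection probability. We compare it with $\pi_N(\alpha)=\P(\widetilde T_N>q_{1-\alpha})$, where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\Q$. We set $\pi_N(\alpha)=0$ for $\alpha\le0$ and $\pi_N(\alpha)=1$ for $\alpha\ge1$.

\begin{thm}\label{t:boot}
Let $\alpha\in(0,1)$ and $N\ge8$.
\begin{itemize}
\item[(a)] Assume $H_0$ and $\eta>0$. If $\kappa_6<\infty$, then $|\beta_N(\alpha)-\alpha|\le c\,\omega_N^{1/18}$. For each fixed distribution with $\kappa_4<\infty$ we have $\beta_N(\alpha)\to\alpha$.
\item[(b)] If $D>0$ and $\kappa_4<\infty$, then $1-\beta_N(\alpha)\le c\,\kappa_4/(\sqrt\alpha\,ND)$.
\item[(c)] For every distribution with $\eta>0$ and $\kappa_6<\infty$, and with $r=c\,\omega_N^{1/21}$,
\begin{equation}\label{sand}
\pi_N(\alpha-r)-r\le\beta_N(\alpha)\le\pi_N(\alpha+r)+r .
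\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
The variable $T_N^*/N$ is a $U$-statistic in the pairs $(X_i,\eps_i)$. Its kernel has conditional expectation zero given one pair, and $\eps_1\eps_2g^*/28$ given the first two. As in \eqref{dec}, it follows that
\begin{equation}\label{dec*}
T_N^*=\frac1N\sum_{i\ne j}\eps_i\eps_jg^*(X_i,X_j)+R_N^*,\qquad\|R_N^*\|_{L^2}\le cN^{-1/2}\|h\|_{L^2}.
\end{equation}
The kernels $\eps_1\eps_2k$ and $k$ have the same nonzero eigenvalues, so $I_2(\eps_1\eps_2k)$ has the law of $\Q$.

\emph{Step 1: from smooth functions to quantiles.} Suppose that $\sigma>0$, $t\in(0,1]$, and that for all $x$
\begin{equation}\label{cond}
|\E f_{x,t}(T_N)-\E f_{x,t}(\widetilde T_N)|\le ct,\qquad\|\E^*f_{x,t}(T_N^*)-\E f_{x,t}(\Q)\|_{L^2}^2\le ct^3 .
\end{equation}
By \eqref{anti} and \eqref{fxt}, the Kolmogorov distance between $T_N$ and $\widetilde T_N$ is at most $ct$. Using also Chebyshev's inequality, we find a universal $c_1$ such that for each $x$
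\[
|\P^*(T_N^*\le x)-\P(\Q\le x)|\le c_1t\quad\text{with probability at least }1-ct .
\]
The law of $\Q$ is continuous by \eqref{anti}. Taking for $x$ the two quantiles below, we get
\[
q_{1-\alpha-2c_1t}\le q^*_{1-\alpha}\le q_{1-\alpha+2c_1t}
\]
with probability at least $1-ct$. Here a bound is omitted if its index is outside $(0,1)$. This proves \eqref{sand} with $r=ct$. Under $H_0$ we have $\pi_N(\alpha)=\alpha$ on $(0,1)$, so in that case $|\beta_N(\alpha)-\alpha|\le ct$.

\emph{Step 2: verification of \eqref{cond}.} Let $\kappa_6<\infty$, $\sigma>0$ and
\begin{equation}\label{t}
t=\big(B^6/(\sigma^6N)\big)^{1/18}.
\end{equation}
The conclusions of Step 1 are trivial if $t>1$. Otherwise, for $f=f_{x,t}$, the bounds \eqref{fxt} and $\sigma\le cB$ give
\[
N^{-1/2}\big(B\|f'\|+B^3\|f'''\|+B^3\|f'\|\|f''\|\big)\le ct^3 .
\]
The first condition in \eqref{cond} now follows from \eqref{smooth}. The second follows from \eqref{dec*}, Lemma \ref{l:inv}(b) for $g^*$, and $\|g^*-k\|_{L^2}\le cBN^{-1/2}$.

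Together with \eqref{Bnull} this proves the bound in (a). For a fixed null distribution with $\kappa_4<\infty$ and any fixed $t$, \eqref{dec}, \eqref{dec*} and Lemma \ref{l:inv}(c) give \eqref{cond} for all large $N$. This completes (a).

\emph{Step 3: distant alternatives.} Put $u=\kappa_4/(ND)$. We have $\E T_N\ge ND/2$. By \eqref{dec} and \eqref{dec*},
\[
\Var T_N\le c(\kappa_4ND+\kappa_4^2),\qquad\E(T_N^*)^2\le c\kappa_4^2 .
\]
If the test accepts, then $T_N\le ND/4$ or $\P^*(T_N^*>ND/4)>\alpha$. The variables $\widetilde T_N$ and $\Q$ obey the same moment bounds as $T_N$ and $T_N^*$. The inequalities of Chebyshev and Markov therefore yield
\begin{equation}\label{far}
\max\{1-\beta_N(\alpha),\,1-\pi_N(\alpha)\}\le c(u+u^2/\alpha).
\end{equation}
This implies (b), which is trivial if $u>\sqrt\alpha$.

\emph{Step 4: proof of (c).} Put $\rho=\omega_N^{1/21}$ and $L=\kappa_6^{2/3}\ge\kappa_4$. We may assume $\rho\le1/2$.

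If $ND\ge L/\rho$, then $u\le\rho$, and the bound \eqref{far} is at most $c\rho$ at every level not below $\rho$. For $r$ a large enough multiple of $\rho$, the right side of \eqref{sand} is then at least one. The left inequality is trivial for $\alpha\le r$ and follows from \eqref{far} otherwise.

If $ND<L/\rho$, then $D<\rho^{20}\eta^6L^{-5}\le\eta/162$, so $\sigma\ge\eta/162$ by \eqref{sigma}. Moreover $B\le17L\rho^{-1/2}$. The number \eqref{t} is thus at most $c(\omega_N\rho^{-3})^{1/18}=c\rho$, and Steps 1 and 2 apply.
\end{proof}

\begin{rem}
Consider any sequence of spaces and distributions with $\kappa_6$ and $1/\eta$ bounded. The test \eqref{test} has asymptotic level exactly $\alpha$, and it is consistent as soon as $ND\to\infty$. The last condition cannot be relaxed for any test. Indeed, with $J=\operatorname{diag}(1,-1)$, Gaussian $2\times2$ matrices with covariance $I\ot I+uJ\ot J$ have relative squared distance $D=u^2/(1+u^2)$. For $u=O(N^{-1/2})$ the law of the sample is contiguous to that for $u=0$.
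\end{rem}

The bound on the level deteriorates when a factor is close to rank one, which is common for smooth surfaces. In the standard models this dependence can be removed as well. Under $H_0$, let $(\mu_i,e_i)$ and $(\nu_j,f_j)$ be the eigenpairs of $a$ and $b$, and let $\xi_{ij}=\ip{X,e_i\otimes f_j}$ be the scores.

\begin{thm}\label{t:free}
Assume $H_0$, $\eta>0$ and \eqref{equiv}. Suppose that $\E\xi_{ij}^2\xi_{i'j'}^2\ge\tau\,\E\xi_{ij}^2\,\E\xi_{i'j'}^2$ for some $\tau>0$ and all $i\ne i'$, $j\ne j'$. Then
\[
\sup_{0<\alpha<1}|\beta_N(\alpha)-\alpha|\le c\,(K^8/\tau)^{1/3}N^{-1/18}.
\]
\end{thm}

The assumptions hold with $\tau=1$ for independent scores with bounded standardized sixth moments, and for Gaussian scale mixtures with six moments.

\begin{proof}
Let $\theta=(1-\tr a^4)(1-\tr b^4)>0$. By \eqref{t} and Step 1 above, it suffices to show that $\sigma\ge\tau\sqrt\theta$ and $\|h\|_{L^3}\le cK^8\sqrt\theta$.

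The tensors $(e_i\otimes f_j)\otimes(e_{i'}\otimes f_{j'})$ with $i\ne i'$, $j\ne j'$ are orthonormal and lie in the range of $\Pi$. The corresponding diagonal entries of $\Pi\Gamma\Pi$ are $\E\xi_{ij}^2\xi_{i'j'}^2\ge\tau\mu_i\mu_{i'}\nu_j\nu_{j'}$. Summing their squares gives $\sigma^2\ge\tau^2\theta$.

Put $p_+(u)=\ip{u_1,u_2}\ip{u_3,u_4}$ and $p_-(u)=\ip{u_2,u_3}\ip{u_4,u_1}$. For signs $\gamma,\delta$, let $w_{\gamma\delta}$ be the $4$-linear form on $H$ with value $p_\gamma(u)p_\delta(v)$ at $x_m=u_m\otimes v_m$. Then $w_{++}=\ip{x_1,x_2}\ip{x_3,x_4}$ and $w_{-+}=[x_1,\dots,x_4]$, and a cyclic shift of the arguments reverses both signs. So $64h$ is the symmetrization of
\[
\sum_{\gamma,\delta}\gamma\delta\,w_{\gamma\delta}^2=8(w^{00}w^{11}+w^{10}w^{01}),\qquad w^{mn}=\frac14\sum_{\gamma,\delta}\gamma^m\delta^nw_{\gamma\delta},
\]
evaluated at $(d_1,\dots,d_4)$. Second moments of $4$-linear forms in $X_1,\dots,X_4$ depend only on $C$. We may compute them for $X=u\otimes v$, with independent centered $u,v$ having covariances $a,b$. As $\E p_\pm(u)^2=1$ and $\E p_+(u)p_-(u)=\tr a^4$, we find
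\[
\E\,w^{mn}(X_1,\dots,X_4)^2=\tfrac14\big(1+(-1)^m\tr a^4\big)\big(1+(-1)^n\tr b^4\big).
\]
Expanding the differences and using \eqref{hyper} and H\"older's inequality gives $\|h\|_{L^3}\le cK^8\sqrt\theta$.
\end{proof}

\begin{rem}
\begin{itemize}
\item[(a)] If $H_0$ holds with a factor of rank one, the last display shows that $h=0$ almost surely. The test then never rejects.
\item[(b)] The covariance need not be stored. By inclusion and exclusion, sums over distinct indices reduce to unrestricted sums. An index occupying only one of the eight linear arguments can be summed inside the form. Thus $T_N$ and each bootstrap replicate need $O(N^4)$ inner products and brackets. This is more expensive than the statistic of \cite{BD}.
\item[(c)] We do not claim that the exponents $1/14$, $1/18$ and $1/21$ are optimal, and we have not studied the test numerically. For a fixed kernel, sharp Kolmogorov rates with constants depending on the distribution are given by Liu et al.\ \cite{Liu}.
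\end{itemize}
\end{rem}

\appendix
\section{Auxiliary results and proofs}

\subsection{An invariance principle}\label{a:inv}

In this subsection the $X_i$ are i.i.d.\ in any separable metric space. Let $(\psi_j)$ be an orthonormal basis of the centered square integrable functions of $X_1$, and let $\zeta_j$ be independent standard normal variables. For $\ell=\sum_jv_j\psi_j$ and a symmetric degenerate kernel $g=\sum_{j,l}G_{jl}\,\psi_j\otimes\psi_l$, put
\[
I_1(\ell)=\sum_jv_j\zeta_j,\qquad I_2(g)=\sum_{j,l}G_{jl}\big(\zeta_j\zeta_l-1\{j=l\}\big).
\]
Their joint law does not depend on the basis, and their variances are $\|\ell\|_{L^2}^2$ and $2\|g\|_{L^2}^2$. Define
\[
V_N=N^{-1/2}\sum_i\ell(X_i)+N^{-1}\sum_{i\ne j}g(X_i,X_j),\qquad V_N^*=N^{-1}\sum_{i\ne j}\eps_i\eps_jg(X_i,X_j).
\]
Results of the following type are known [see \cite{MOO,HLDG} for Lindeberg's method and \cite{DM,CH} for the bootstrap]. We prove the version which we use.

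\begin{lemma}\label{l:inv}
Let $f\in C^3(\R)$ have a bounded derivative.
\begin{itemize}
\item[(a)] If $\ell$ is centered and $g$ is symmetric and degenerate, then
\[
\big|\E f(V_N)-\E f\big(I_1(\ell)+I_2(g)\big)\big|\le cN^{-1/2}\big\{\|f'\|\|g\|_{L^2}+\|f'''\|(\|\ell\|_{L^3}+\|g\|_{L^3})^3\big\}.
\]
\item[(b)] For any symmetric $g$, the norm $\|\E^*f(V_N^*)-\E f(I_2(\eps_1\eps_2g))\|_{L^2}$ is at most the right side in (a) with $\ell=0$, plus $c\,(N^{-1/2}\|f'\|\|f''\|\|g\|_{L^3}^3)^{1/2}$.
\item[(c)] If $\ell=0$ and $g\in L^2$ is fixed, the quantities estimated in (a) and (b) tend to zero, uniformly over all $f$ whose first three derivatives are bounded by a given constant.
\end{itemize}
\end{lemma}

\begin{proof}
Take increasing finite $\sigma$-fields generating the Borel sets, and replace $\ell$ and $g$ by their conditional expectations on these fields and their products. This preserves centering, symmetry and degeneracy, and does not increase $L^p$ norms. The resulting bounded kernels converge in $L^2$. So do the corresponding variables $I_1$, $I_2$, $V_N$ and $V_N^*$, uniformly in $N$. Hence (c) follows from (a) and (b), and in (a) we may assume that $X_1$ takes finitely many values.

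(a) Put $y_i=(\psi_j(X_i))_j$ and let $\gamma_i$ be independent standard normal vectors of the same dimension. Then $V_N=P(y_1,\dots,y_N)$, where
\[
P(z_1,\dots,z_N)=N^{-1/2}\sum_i\ip{v,z_i}+N^{-1}\sum_{i\ne j}\ip{z_i,Gz_j}.
\]
Replace $y_i$ by $\gamma_i$ one index at a time. The part of $P$ which contains $z_i$ is
\[
\delta_i=\Big\langle z_i,\ N^{-1/2}v+2N^{-1}\sum_{j\ne i}Gz_j\Big\rangle .
\]
Given the other variables, its first two moments are the same for $z_i=y_i$ and $z_i=\gamma_i$.

Every fixed vector $w$ satisfies $\|\ip{w,\gamma_i}\|_{L^3}\le c\|w\|\le c\|\ip{w,y_i}\|_{L^3}$. Thus, for either choice of $z_i$ and of $z_j$,
\[
\|\ip{v,z_i}\|_{L^3}\le c\|\ell\|_{L^3},\qquad\|\ip{z_i,Gz_j}\|_{L^3}\le c\|g\|_{L^3}.
\]
The Marcinkiewicz--Zygmund inequality, applied conditionally on $z_i$, gives $\|\delta_i\|_{L^3}\le cN^{-1/2}(\|\ell\|_{L^3}+\|g\|_{L^3})$. By Taylor's formula, the $N$ replacements change the expectation of $f(P)$ by at most the term involving $f'''$.

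Finally, with $\zeta=N^{-1/2}\sum_i\gamma_i$,
\[
P(\gamma_1,\dots,\gamma_N)=\ip{v,\zeta}+\ip{\zeta,G\zeta}-\tr G-N^{-1}\sum_i\big(\ip{\gamma_i,G\gamma_i}-\tr G\big).
\]
The last term has $L^2$ norm $\sqrt{2/N}\,\|g\|_{L^2}$, and the rest has the law of $I_1(\ell)+I_2(g)$.

(b) Part (a), applied to the degenerate kernel $\eps_1\eps_2g$, controls the mean of $\E^*f(V_N^*)$. For the variance write $V_N^*=W_i+\eps_iU_i$, where $U_i=2N^{-1}\sum_{j\ne i}\eps_jg(X_i,X_j)$ and $W_i$ does not involve $(X_i,\eps_i)$. We have $\E^*[\eps_iU_if'(W_i)]=0$ and
\[
|f(w+u)-f(w)-uf'(w)|^2\le2\|f'\||u|\cdot\tfrac12\|f''\|u^2 .
\]
The Efron--Stein inequality and Jensen's inequality therefore give
\[
\Var\big(\E^*f(V_N^*)\big)\le\sum_i\E\big(\E^*[f(V_N^*)-f(W_i)]\big)^2\le\|f'\|\|f''\|\sum_i\E|U_i|^3 .
\]
As in (a), $\E|U_i|^3\le cN^{-3/2}\|g\|_{L^3}^3$.
\end{proof}

\subsection{Proof of Proposition \ref{p:psi}}

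We have $\Psi=\frac12(1-\sum_js_j^4)=\sum_{i<j}s_i^2s_j^2$. The last expression is at least $s_1^2D=(1-D)D$. The inequalities $s_1^4\le\sum_js_j^4\le s_1^2$ give $D/2\le\Psi\le D$. Differentiation yields $\nabla\Psi=2\sum_js_j(1-s_j^2)\,a_j\ot b_j$, so
\[
\|\nabla\Psi\|_2^2\le4\sum_js_j^2(1-s_j^2)=8\Psi\le8D .
\]
Leading singular pairs are exactly the maximizers of $\ip{C,a\ot b}=\E\ip{(a\ot b)X,X}$ over $\|a\|_2=\|b\|_2=1$. The inequality $\ip{Tx,x}^2\le\ip{|T|x,x}\ip{|T^*|x,x}$ and the Cauchy--Schwarz inequality imply
\[
s_1^2\le\ip{C,|a_1|\ot|b_1|}\,\ip{C,|a_1^*|\ot|b_1^*|}.
\]
Both factors lie in $[0,s_1]$, so $(|a_1|,|b_1|)$ is a maximizer as well.\qed

\subsection{Proof of Proposition \ref{p:mom}}

The argument uses neither centering nor normalization, so by truncation and monotone convergence we may assume that $X$ is bounded. The tensor $M_p=\E X^{\otimes p}$ satisfies $\|M_p\|^2=\kappa_p$. By independence and \eqref{br},
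\[
\E\big([X_1,\dots,X_4]^p\big)=[M_p,M_p,M_p,M_p]\le\kappa_p^2 .
\]
For the second inequality, replace $A$ by the absolute value of its self-adjoint part. This does not increase $\|A\|_2$ and does not decrease $|\ip{AX,X}|$. Then
\[
\E|\ip{A,Y_1}|^{p/2}=\ip{A^{\otimes p/2},M_p}\le\|A\|_2^{p/2}\kappa_p^{1/2}.
\]
This proves the proposition.\qed

\subsection{Proof of Proposition \ref{p:hoeff}}

Let $F$ be the symmetric $4$-linear form on $S_2(H)$ with $F(A,A,A,A)=\Psi(A)$. By \eqref{br} its norm is at most one, and $h$ is the symmetrization of $F(S_{12},S_{34},S_{56},S_{78})$, where
\[
S_{ij}=\tfrac12(X_i-X_j)^{\otimes2}=C+\tfrac12(Z_i+Z_j)-\tfrac12(X_i\otimes X_j+X_j\otimes X_i).
\]
Thus $h$ is integrable and $\E h=\Psi$. Since $4F(A,C,C,C)=\ip{\nabla\Psi,A}$, we get $\E[h\mid X_1]=\Psi+\ell(X_1)/8$. Consequently $\ell/8$ and $g/28$ are the first two Hoeffding projections of $h$. In particular $g$ is degenerate, and Jensen's inequality bounds the norms of $g$ and $g^*$ by a multiple of that of $h$.

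In the symmetrization, two given indices belong to the same pair with probability $1/7$. Therefore
\begin{equation}\label{g}
g(X_1,X_2)=6F(Z_1,Z_2,C,C)-\tfrac12\ip{\nabla\Psi,X_1\otimes X_2+X_2\otimes X_1}.
\end{equation}
Let $(A_{ij})$ be the matrix of $A$ in orthonormal bases of $S_2(H_1)$ and $S_2(H_2)$ starting with $a$ and $b$. Expanding the squares shows that
\[
\Psi(A)=\sum_{i<i',\,j<j'}(A_{ij}A_{i'j'}-A_{ij'}A_{i'j})^2 .
\]
For $C_0=a\ot b$, the coefficient of $t^2$ in $\Psi(C_0+tA)$ is hence $\sum_{i,j\ge2}A_{ij}^2=\|\Pi A\|_2^2$. By polarization, $6F(Z_1,Z_2,C_0,C_0)=k(X_1,X_2)$. Under $H_0$ we have $C=C_0$ and $\nabla\Psi=0$, so $\ell=0$ and $g=g^*=k$.

In general $\|C-C_0\|_2\|C+C_0\|_2=2\sqrt D$. So the first term in \eqref{g} differs from $k$ by
\[
6F(Z_1,Z_2,C-C_0,C+C_0)=\ip{Z_1,\Lambda Z_2}
\]
for an operator $\Lambda$ with $\|\Lambda\|_\infty\le12\sqrt D$. By \eqref{UV} and H\"older's inequality for Schatten norms, this difference has $L^2$ norm
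\[
\|\Gamma^{1/2}\Lambda\Gamma^{1/2}\|_2\le\|\Lambda\|_\infty\|\Gamma\|_2\le12\sqrt{\kappa_4D}.
\]
The second term in \eqref{g} has $L^2$ norm at most $\|C\|_\infty\|\nabla\Psi\|_2\le\sqrt{8D}$. This proves the bound on $g-k$. The bound on $\ell$ follows from Propositions \ref{p:psi} and \ref{p:mom}. Together with $\Psi\le D$ it gives the bound on $g^*-k$.

Each of $\ip{d_1,d_2}\ip{d_3,d_4}$ and $[d_1,\dots,d_4]$ is a signed sum of $16$ terms. By independence and Proposition \ref{p:mom}, each term has $L^p$ norm at most $\kappa_p^{2/p}$. Hence $\|h\|_{L^{p/2}}\le\frac2{32}(16\kappa_p^{2/p})^2=16\kappa_p^{4/p}$.

Finally, in Hoeffding's decomposition of a $U$-statistic of order eight, the component of order $m$ has $L^2$ norm at most $cN^{-m/2}\|h\|_{L^2}$ \cite[Chapter 5]{Se}. The first two components of $T_N$ are $\sum_i\ell(X_i)$ and $(N-1)^{-1}\sum_{i\ne j}g(X_i,X_j)$. Replacing $N-1$ by $N$ costs at most $c\|h\|_{L^2}/N$ in $L^2$, which proves \eqref{dec}.\qed

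\end{document}
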